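\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A moment-matching approach to choosing dose--volume parameters\\ in IMRT planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dose--volume constraints in radiation treatment planning are commonly relaxed to quadratic penalties.
The relaxed plan misses the goal, so planners give the optimizer a stricter prescription than the one they want.
We ask which prescription brings the plan closest to the constrained optimum at a given penalty weight $\alpha$, for finely resolved organs and a smooth, nondegenerate optimum.
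Tightening dose and volume by the same percentage, as in the re-weighting scheme of Maass, Kim, and Aravkin, generally leaves an error of order at least $\alpha^{-1/2}$.
Subtracting two thirds of the observed excess dose and one third of the observed excess volume reduces the error to $O(\alpha^{-1})$.
With $K$ dose--volume points, computed from histograms alone in $K$ re-solves, it becomes $O(\alpha^{-(K+1)/2})$.
Under a rank condition these rates are optimal among prescriptions near the goal: no number of upper constraints improves on $\alpha^{-1}$, and with $m$ beamlets it takes exactly $m-1$ points to recover the optimum at a finite weight.
\end{abstract}

\section{Introduction}

Radiotherapy must reach a tumor through healthy tissue.
For many organs the acceptable exposure is stated as a \emph{dose--volume constraint}: at most a fraction $p$ of the organ may receive more than $d$ Gy.
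Planning software for intensity-modulated radiation therapy (IMRT) usually replaces this constraint with a quadratic penalty.
The resulting plan misses the goal, and the planner responds by entering stricter numbers and solving again.

The prescription given to the optimizer is therefore a design variable, distinct from the physician's goal.
We ask how it should be chosen.
Which prescription brings the relaxed plan closest to the optimum of the constrained problem, and can any prescription reach that optimum?
We begin by reviewing the penalty and the ways in which its parameters are currently set.

\subsection{Dose--volume penalties}

The classical penalty charges the squared excess dose in voxels that exceed $d$ but are not among the hottest fraction $p$ \cite{bortfeld,spirou,wu}.
Maass, Kim, and Aravkin \cite{mka} obtain a penalty of this kind as the squared distance from the dose vector to the nonconvex set of vectors that satisfy the constraint.
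In their formulation, any number of upper and lower constraints on an organ merge into one term with one weight $\alpha$, and the projection is still computed by sorting and clipping.
For general distributions this is the quantile-constrained Wasserstein projection studied in \cite{idrissi}.

The relaxation converges epigraphically to the constrained problem as $\alpha\to\infty$ \cite{mka}, but this gives no rate, and the constants in classical penalty estimates \cite{fiacco} depend on the voxel grid.
Large weights also make the problem ill-conditioned, so we treat $\alpha$ as a budget.

\subsection{Challenge of choosing the parameters}

In the first prostate example of \cite{mka}, the goal is that at most 30\% of the rectum exceed 30 Gy, and the relaxed plan gives 34.16\%.
The authors repair this with a re-weighting scheme modeled on penalty decomposition \cite{lu}.
It repeatedly raises the weight, and lowers $d$ and $p$ by a common percentage, until the goal is met.
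In later work they tune dose levels by random and Bayesian search \cite{mak}.
Sensitivity analysis has also been used to guide such changes \cite{alber,krause}.
We know of no estimate of how far the tuned plan remains from the constrained optimum.

For an ordinary constraint, shifting its right-hand side makes a quadratic penalty exact.
This is Powell's form of the method of multipliers \cite{powell}.
A dose--volume penalty, however, acts on a whole band of dose levels, and a shift only moves the band.
Meeting the goal is one equation in two parameters, and its different solutions give different plans.
One can avoid the issue by changing the model, for example to convex tail constraints \cite{engberg,fu}, smoothed quantiles \cite{pena}, or formulations with additional variables or scalings for each sample \cite{li,chen}.
We keep the quadratic penalty and change only the numbers that a planner can enter.

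\subsection{Contributions}

We give a procedure that reads dose--volume histograms and returns improved prescriptions, and we prove that its order of accuracy is optimal.
Table~\ref{tab:rates} summarizes the results.
In particular, to improve on the rate $\alpha^{-1}$ with points near the goal, one must prescribe a \emph{minimum} dose to part of the healthy organ.

\begin{table}[H]
\centering\footnotesize
\caption{Distance from the relaxed plan to the constrained optimum at large weight $\alpha$, for one organ, $m\ge3$ beamlets, and points in a fixed neighborhood of the goal. The lower bounds use the nondegeneracy conditions of Theorems~\ref{thm:barrier} and~\ref{thm:reweight}.\label{tab:rates}}
\begin{tabular}{lll}
\hline
Prescription & Error & Theorems\\
\hline
The goal itself & $\Theta(\alpha^{-1/2})$ & \ref{thm:one}, \ref{thm:reweight}\\
Equal-percentage or dose-only tightening & $\Omega(\alpha^{-1/2})$ & \ref{thm:reweight}\\
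One point, placed by the rule \eqref{eq:rule} & $\Theta(\alpha^{-1})$ & \ref{thm:one}, \ref{thm:barrier}\\
Best choice of any number of upper points & $\Theta(\alpha^{-1})$ & \ref{thm:one}, \ref{thm:barrier}\\
Best choice of $K\le m-2$ upper and lower points & $\Theta(\alpha^{-(K+1)/2})$ & \ref{thm:many}, \ref{thm:barrier}\\
Best choice of $m-1$ upper and lower points & $0$ & \ref{thm:exact}\\
\hline
\end{tabular}
\end{table}

Besides Powell's shift, we borrow two classical ideas.
Kernels with vanishing moments have small bias \cite{bartlett}, and the number of sign changes of a kernel limits its order of approximation \cite{korovkin,butzer}.
Here the kernel cannot be chosen freely, because it is produced by the unknown plan and has a forced sawtooth shape.

Section~\ref{sec:formulation} states the model.
Section~\ref{sec:approach} presents the procedure and the matching lower bound.
Section~\ref{sec:results} treats voxel grids and compares the procedure with re-weighting and polishing, and Section~\ref{sec:conclusion} discusses what remains open.

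\section{Problem Formulation}
\label{sec:formulation}

Let $x\in\R^m_{\ge0}$ contain the beamlet intensities.
As in \cite{mka}, the least-squares tumor terms and the regularizer add up to a strongly convex quadratic $h(x)$.
We model each organ-at-risk (OAR) $j$ in a finite set $\mathcal J$ as a bounded region of space with normalized volume $\nu_j$, and return to voxels in Section~\ref{sec:voxels}.
The dose at a point $v$ is $a_j(v)^Tx$, where $a_j$ is bounded, measurable, and nonnegative.
The dose--volume histogram and its inverse, the \emph{dose at volume}, are
\[
V_j(x,u)=\nu_j\{v:a_j(v)^Tx>u\},\qquad D_j(x,s)=\inf\{u:V_j(x,u)\le s\}\quad(0\le s<1).
\]
We define $D_j(x,1)$ as the left limit.
The function $D_j$ is nonincreasing and right-continuous in $s$.
It is positively homogeneous in $x$, and Lipschitz in $x$ uniformly in $s$.
For \emph{goals} $(d_j,p_j)$ with $d_j>0$ and $0<p_j<1$, the constrained problem is
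\begin{equation}
\min_{x\ge0}\ h(x)\quad\text{s.t.}\quad D_j(x,p_j)\le d_j,\quad j\in\mathcal J. \tag{$\mathcal P_1$}
\end{equation}
Gradients are taken with respect to $x$, and we drop the index $j$ in statements about one organ at a time.
Throughout we assume the following.
\begin{itemize}
\item[(A1)] Problem $(\mathcal P_1)$ has a unique global minimizer $x^*$. All entries of $x^*$ are positive, and all goals are active.
\item[(A2)] Each $D_j$ is $C^\infty$ on $\mathcal N\times I_j$, where $\mathcal N\subset\R^m_{>0}$ is a closed ball around $x^*$ and $I_j$ is a compact interval with $p_j$ in its interior. On this set, $0<b_0\le-\partial_sD_j\le b_1$.
\item[(A3)] The vectors $\nabla D_j(x^*,p_j)$ are linearly independent, and the Lagrange multipliers $\lambda_j$ are positive. The Hessian $H$ of $\mathcal L=h+\sum_j\lambda_jD_j(\cdot,p_j)$ at $x^*$ is positive definite on the orthogonal complement of these vectors.
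\end{itemize}
Assumption (A2) holds when the beamlet profiles $a$ are smooth and the isodose surface $\{a^Tx^*=d\}$ is regular and meets the smooth organ boundary transversally; compare \cite{hoveijn}.
We do not assume that $(\mathcal P_1)$ is convex.
We write
\[
\gamma(s)=\nabla D(x^*,s),\qquad b=-\partial_sD(x^*,p),\qquad \eps=\alpha^{-1/2}.
\]
The constants $C,c>0$, and those implied by $O(\cdot)$, may depend on the problem and on the numbers $K,R$ introduced below, but not on $\alpha$.

We measure accuracy by $\|x-x^*\|$.
By (A1), (A3), and the strong convexity of $h$, every feasible plan satisfies $h(x)-h(x^*)\ge c\|x-x^*\|^2$.
Conversely, for one organ and $x$ near $x^*$, the \emph{normalized plan} $x^\circ=x\,d/D(x,p)$ meets the goal exactly, and
\begin{equation}\label{eq:normalize}
h(x^\circ)-h(x^*)=\mathcal L(x^\circ)-\mathcal L(x^*)\le C\|x-x^*\|^2 .
\end{equation}

\subsection{Relaxed formulation}

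\begin{definition}[Prescription]
A prescription for an organ is a finite set of points $(d',p')\in\R\times[0,1]$, each marked upper or lower.
An upper point asks that at most a fraction $p'$ of the organ exceed $d'$.
A lower point asks that at least a fraction $p'$ receive $d'$ or more.
Together they confine the dose at volume $s$ to $[L(s),U(s)]$, where
\[
U(s)=\min\{d':(d',p')\text{ upper},\ p'\le s\},\qquad L(s)=\max\{d':(d',p')\text{ lower},\ p'>s\}.
\]
We set $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$, and require $L\le U$.
\end{definition}

The relaxation of \cite{mka} minimizes $f(x,y)=h(x)+\frac\alpha2\sum_j\|a_j^Tx-y_j\|^2_{L^2(\nu_j)}$ over $x\ge0$ and over dose distributions $y_j$ that obey the prescriptions.
Minimizing over $y$ by sorting and clipping leaves
\begin{equation}
\min_{x\ge0}\ F(x):=h(x)+\frac\alpha2\sum_{j\in\mathcal J}\int_0^1\dist\bigl(D_j(x,s),[L_j(s),U_j(s)]\bigr)^2\,ds. \tag{$\mathcal P_2$}
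\end{equation}

\begin{definition}[Stationary Plan]
A plan $x$ is stationary if, for some $y$ that minimizes $f(x,\cdot)$, it minimizes $f(\cdot,y)$ over $\R^m_{\ge0}$.
\end{definition}

These are the fixed points of the block coordinate descent method in \cite{mka}.
Since $f(\cdot,y)\ge F$ with equality at $x$, every local minimizer of $F$ is stationary.
For the same reason, any two-sided directional derivative of $F$ at a stationary plan $x>0$ is zero.

\section{Algorithmic Approach}
\label{sec:approach}

Our procedure comes from comparing the optimality conditions of the two problems.
Define the \emph{force} of a prescription on a nonincreasing curve $E$ by
\[
\kappa[E](s)=\alpha\bigl(E(s)-U(s)\bigr)_+-\alpha\bigl(L(s)-E(s)\bigr)_+ .
\]
The force at a plan $x$ is $\kappa=\kappa[D(x,\cdot)]$.
Near $x^*$, and provided that each $\kappa_j$ vanishes outside $I_j$, the conditions for $(\mathcal P_1)$ and $(\mathcal P_2)$ are
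\begin{equation}\label{eq:foc}
\nabla h(x)+\sum_j\lambda_j\nabla D_j(x,p_j)=0
\qquad\text{and}\qquad
\nabla h(x)+\sum_j\int\kappa_j(s)\nabla D_j(x,s)\,ds=0 .
\end{equation}
The first applies a point mass at $s=p$.
In the second, each prescription point contributes a nearly triangular \emph{tooth}, positive for an upper point and negative for a lower point.
We arrange the teeth so that their moments match those of the point mass.

\begin{definition}[Local Prescription]
A prescription is $R$-local if it contains an upper point and all its points satisfy $|d'-d|\le R\eps$ and $|p'-p|\le R\eps$.
\end{definition}

Lemma~\ref{lem:apriori} provides a radius $\eta>0$ that depends only on $(\mathcal P_1)$.
By a \emph{relaxed plan} we mean a stationary plan within distance $\eta$ of $x^*$.
For $R$-local prescriptions and large $\alpha$, every global minimizer of $F$ is a relaxed plan (Lemma~\ref{lem:global}).
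Let $X(\hat d,\hat p)$ denote the local solution of $(\mathcal P_1)$ near $x^*$ when the goals are moved to nearby values $(\hat d_j,\hat p_j)$.
Our first result identifies the constrained problem that the relaxation actually solves.
The proofs for this section are in Appendix~\ref{app:approach}.

\begin{theorem}\label{thm:one}
Give each organ an $R$-local prescription consisting of one upper point $(d',p')$.
Let $x$ be a relaxed plan, with excess dose $\delta_d=D(x,p')-d'$ and excess volume $\delta_p=V(x,d')-p'$.
Then, as $\alpha\to\infty$,
\[
\delta_d=\eps\sqrt{2\lambda b}+O(\eps^2),\qquad \delta_p=\eps\sqrt{2\lambda/b}+O(\eps^2),\qquad
x=X\bigl(d'+\tfrac23\delta_d,\ p'+\tfrac13\delta_p\bigr)+O(\eps^2).
\]
In particular, suppose that we solve once with $(d',p')=(d,p)$, record $\delta_d$ and $\delta_p$, and solve again with
\begin{equation}\label{eq:rule}
d'=d-\tfrac23\delta_d,\qquad p'=p-\tfrac13\delta_p .
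\end{equation}
Then the second relaxed plan is within $O(\alpha^{-1})$ of $x^*$.
\end{theorem}

The fractions arise because the centroid of a triangular tooth lies one third of the way along its base.
Algorithm~\ref{alg:moment} matches higher moments, adding one point in each round.
For each organ, round $k$ solves $k+1$ scalar equations that involve only the current histogram and prescription.

\begin{algorithm}[H]
\caption{Moment matching at a fixed weight.\label{alg:moment}}
\begin{algorithmic}
\State Input $\alpha$, $K$, $R$. Let $x^{(0)}$ be a relaxed plan for the upper points $(d_j,p_j)$, with forces $\kappa_j^{(0)}$.
\For{$k=1,\dots,K$}
  \For{each organ}
    \State $\mu\gets\int\kappa^{(k-1)}$
    \State $E\gets D(x^{(k-1)},\cdot)-D(x^{(k-1)},p)+d$
    \State Choose an $R$-local prescription with at most $k$ points such that
    \State \qquad $\int\kappa[E]\,ds=\mu$ \ and \ $\int\kappa[E](s)\,(s-p)^i\,ds=0$ for $i=1,\dots,k$
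  \EndFor
  \State $x^{(k)}\gets$ a relaxed plan for the new prescriptions, with forces $\kappa_j^{(k)}$
\EndFor
\State \Return $x^{(K)}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:many}
For every $K\ge1$ there is an $R$ such that, for all large $\alpha$, every step of Algorithm~\ref{alg:moment} can be carried out, and any output satisfies
\[
\|x^{(K)}-x^*\|\le C\alpha^{-(K+1)/2}.
\]
\end{theorem}

With enough points the error disappears.
The next result is an existence statement, since its construction uses $x^*$.

\begin{theorem}\label{thm:exact}
For every sufficiently large $\alpha$ there are prescriptions, with at most $m$ points per organ, for which $x^*$ is the unique global minimizer of $(\mathcal P_2)$.
If $\gamma(p)$ and $\gamma'(p)$ are linearly independent for an organ, then $m-1$ points suffice for that organ.
\end{theorem}

We now show that neither theorem can be improved in general.
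For one organ and $K\ge1$, consider the following condition.
\begin{itemize}
\item[$(T_K)$] There is a subspace $Z\subset\R^m$ of dimension $K+2$ such that, for each nonzero $z\in Z$, the function $z^T\gamma(s)$ has at most $K+1$ zeros in $I$, counted with multiplicity.
\end{itemize}
In other words, these functions form an extended Chebyshev space \cite{karlin}.
Informally, the beamlets can bend the histogram in as many ways as a polynomial of degree $K+1$ can.

\begin{theorem}\label{thm:barrier}
Consider one organ, and suppose that $(T_K)$ holds.
There is a $c>0$ such that, for every $\alpha\ge1$ and every prescription, each stationary plan $x$ whose force vanishes outside $I$ and changes sign at most $K-1$ times satisfies
\[
\|x-x^*\|\ge c\,\alpha^{-(K+1)/2}.
\]
The sign condition holds for every prescription with at most $K$ points.
It holds with $K=1$ for every prescription that has only upper points.

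If $\gamma(p),\gamma'(p),\dots,\gamma^{(K+1)}(p)$ are linearly independent, then $(T_K)$ holds after shrinking $I$.
In that case the bound holds, with no hypothesis on where the force vanishes, for prescriptions whose points lie in a sufficiently small fixed neighborhood of $(d,p)$.
\end{theorem}

Taking $K=m-2$ shows that the number $m-1$ in Theorem~\ref{thm:exact} is sharp.

\subsection{Simple example}

Let the organ be a slab with depth $v\in[0,1]$, and let beamlet $i$ have the profile $(1-v)^{i-1}$ for $i=1,\dots,m$, where $m\ge2$.
Then $D(x,s)=\sum_ix_i(1-s)^{i-1}$.
Take $x^*=(1,\dots,1)$, $p=\frac12$, $d=D(x^*,p)$, and $h(x)=\frac12\|x-x^*-2\gamma(p)\|^2$.
Assumptions (A1)--(A3) hold with $\lambda=2$ and $I=[0,1]$, and $F$ is convex.

For $m=2$ we have $D(x^*,s)=2-s$ and $d=\frac32$.
If $\alpha\ge64/9$, the upper point $(\frac32-\frac43\eps,\ \frac12-\frac23\eps)$ produces at $x^*$ a triangular tooth with base $2\eps$, mass $2$, and centroid $\frac12$.
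Since $\gamma$ is affine, \eqref{eq:foc} shows that $x^*$ minimizes $F$.

For $m=3$, exact recovery requires $\int\kappa=2$ and $\int\kappa(s)(s-p)^2\,ds=0$.
No nonnegative force satisfies both, so a lower point is needed.
In general, $(T_K)$ holds on all of $[0,1]$ for each $K\le m-2$, with $Z$ spanned by the first $K+2$ coordinate vectors.
In this example the lower bounds therefore apply wherever the points are placed.

\subsection{Initialization}

Since $(\mathcal P_2)$ is nonconvex in general, the first solve in Algorithm~\ref{alg:moment} must end within $\eta$ of $x^*$.
Later solves can be started from the previous plan.
By Lemmas~\ref{lem:force}(b) and~\ref{lem:apriori}, that plan has $F\le h(x^*)+C\eps$ under the new prescriptions.
For large $\alpha$, Lemma~\ref{lem:global} then shows that any method that decreases $F$, including block coordinate descent, stays within $\eta$ of $x^*$.

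\section{Further Results}
\label{sec:results}

In this section there is one organ.
The proofs are in Appendix~\ref{app:results}.

\subsection{One OAR on a voxel grid}
\label{sec:voxels}

A voxel model replaces $a$ by a piecewise constant function $\tilde a$ with $\sup_v\|\tilde a(v)-a(v)\|\le\omega$.
For Lipschitz profiles, $\omega$ is proportional to the voxel diameter.
We obtain voxel versions of $(\mathcal P_1)$ and $(\mathcal P_2)$ by using the dose at volume $\tilde D$ of $\tilde a$.
In the penalty, a voxel that straddles a volume level is thus counted in part.

\begin{theorem}\label{thm:voxels}
Let $\alpha$ be large and $\omega\le\eps$.
Take the final prescription produced in Theorem~\ref{thm:many}, and let $\tilde x$ be a global minimizer of the voxel version of $(\mathcal P_2)$.
Then $\tilde x\,d/\tilde D(\tilde x,p)$ is feasible for the voxel version of $(\mathcal P_1)$, and its objective value exceeds the global minimum of that problem by at most $C(\alpha^{-(K+1)}+\omega)$.
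The constant does not depend on the grid.
\end{theorem}

\subsection{Comparisons with other methods}

We first consider methods that tighten a single point along a fixed direction.

\begin{theorem}\label{thm:reweight}
Suppose that $\gamma(p)$ and $\gamma'(p)$ are linearly independent, and fix $u_1,u_2\ge0$ with $u_1\ne2bu_2$.
For large $\alpha$, every stationary plan for an upper point $(d-\tau u_1,\ p-\tau u_2)$ with $\tau\ge0$ satisfies $\|x-x^*\|\ge c\,\alpha^{-1/2}$, where $c$ does not depend on $\tau$.
\end{theorem}

Tightening only the dose corresponds to $(u_1,u_2)=(1,0)$.
The re-weighting scheme of \cite{mka} corresponds to $(u_1,u_2)=(d,p)$, with $\alpha$ its final weight.
It can escape the bound only if $d=2bp$, that is, if the optimal histogram has slope exactly $-2$ at the goal on logarithmic axes.
Otherwise its feasible output has an objective gap of at least $c/\alpha$.
By \eqref{eq:normalize}, the rule \eqref{eq:rule} followed by normalization has a gap of $O(1/\alpha^2)$.

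The other finishing step used in \cite{mka} is \emph{polishing}; see also \cite{fu}.
Given a plan $x$, polishing minimizes $h(z)$ over $z\ge0$ subject to $a(v)^Tz\le d$ wherever $a(v)^Tx\le D(x,p)$.
In the continuous model, this step may be unable to correct the direction of the plan at all.

\begin{theorem}\label{thm:polish}
Suppose that the organ is compact with smooth boundary, that $a$ is smooth, and that the surface $\{a^Tx^*=d\}$ is regular and transversal to the boundary.
If the $m$ components of $a$ are linearly independent on this surface, then polishing any plan $x$ sufficiently close to $x^*$ returns the normalized plan $x\,d/D(x,p)$.
\end{theorem}

Methods that do more than change the prescription, such as assigning weights to individual voxels or extrapolating plans over several weights \cite{fiacco}, are not subject to Theorem~\ref{thm:barrier}.

\section{Conclusions and Future Research}
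\label{sec:conclusion}

A quadratic dose--volume penalty spreads a Lagrange multiplier over a band of the histogram, and the prescription determines the position and shape of that band.
Centering the band gives the rule \eqref{eq:rule}.
Each further point improves the error by a factor of $\alpha^{-1/2}$.
Under a rank condition, this is the best possible gain for points near the goal, until $m-1$ points recover the optimum.

The results are asymptotic, and their constants depend on the anatomy and the number of beamlets.
They assume that the optimum has no closed beamlets and that its histogram is smooth at the goal, which excludes a dose plateau there.
They also do not address how to find the basin of the global optimum.
We have not run numerical experiments, so the gain at clinical weights and grid sizes remains to be measured.
Another open problem is to find the best rate when points may lie far from the goal and $(T_K)$ holds only near it.

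\appendix

\section{Proofs for Section~\ref{sec:approach}}
\label{app:approach}

We prove Theorems~\ref{thm:one}--\ref{thm:barrier} with the help of five lemmas.
First we record a standard consequence of (A3).
Let
\[
\Psi(x,\mu;\hat d,\hat p)=\Bigl(\nabla h(x)+\sum_j\mu_j\nabla D_j(x,\hat p_j),\ \bigl(D_j(x,\hat p_j)-\hat d_j\bigr)_j\Bigr).
\]
Its Jacobian with respect to $(x,\mu)$ is nonsingular at $(x^*,\lambda;d,p)$.
The implicit function theorem gives smooth maps $X,\Lambda$ with $\Psi(X,\Lambda;\hat d,\hat p)=0$.
On a fixed neighborhood of that point,
\begin{equation}\label{eq:eb}
\|x-X(\hat d,\hat p)\|+\|\mu-\Lambda(\hat d,\hat p)\|\le C\|\Psi(x,\mu;\hat d,\hat p)\|.
\end{equation}

Call a curve $E$ \emph{admissible} if it is nonincreasing on $[0,1]$ and $C^1$ on $I$, with $b_0\le-E'\le b_1$ there.
Note that $\kappa[E](s)$ is a nondecreasing, $\alpha$-Lipschitz function of the value $E(s)$.

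\begin{lemma}\label{lem:force}
Let $E$ be admissible, and let $\kappa=\kappa[E]$.
\begin{enumerate}
\item[(a)] For $s<s'$ in $I$, we have $\kappa(s')\ge\kappa(s)-\alpha b_1(s'-s)$.
\item[(b)] Suppose that all points of the prescription are within $\beta$ of $(d,p)$ in each coordinate. Put $\beta'=(1+b_1)\beta$ and $t=E(p)-d$. If $\beta+|t|$ is small enough, then
\[
-\alpha(\beta'-t)_+\le\kappa\le\alpha(\beta'+t)_+,\qquad \kappa(s)=0\ \text{ for }\ |s-p|>(\beta'+|t|)/b_0 .
\]
\item[(c)] If $\int_{|s-p|\le C\eps}\kappa\ge\lambda/4$ and $\eps$ is small, then $\kappa\ge c/\eps$ on an interval of length $c\eps$ within $O(\eps)$ of $p$.
\item[(d)] If $x$ is interior to $\mathcal N$ and each force $\kappa_j$ at $x$ vanishes outside $I_j$, then $F$ is differentiable at $x$, and $\nabla F(x)=\nabla h(x)+\sum_j\int\kappa_j(s)\nabla D_j(x,s)\,ds$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $E-\kappa/\alpha$ is the median of the nonincreasing functions $L,E,U$, so it is nonincreasing.

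(b) If $\kappa(s)>0$, then $s\ge p-\beta$ and $E(s)>U(s)\ge d-\beta$.
The lower slope bound gives $s\le p+(|t|+\beta)/b_0$.
The upper slope bound gives $E(s)-U(s)\le E(p-\beta)-d+\beta\le t+\beta'$.
The case $\kappa(s)<0$ is symmetric.

(c) The force is at least $\lambda/(8C\eps)$ at some point of the window.
By (a), it remains above half this value on an interval of length $c\eps$ to the right.

(d) For $s\in I_j$, the integrand in $(\mathcal P_2)$ is $C^1$ in the plan, with bounded derivative.
For $s\notin I_j$, it vanishes at $x$ and is $O(\|x'-x\|^2)$ at $x'$, because $D_j$ is Lipschitz.
\end{proof}

\begin{lemma}\label{lem:global}
Suppose that each organ has an upper point within $O(\eps)$ of its goal.
Then the plans with $F(x)\le h(x^*)+O(\eps)$ converge uniformly to $x^*$ as $\eps\to0$.
For $R$-local prescriptions, these plans include all global minimizers of $F$.
\end{lemma}

\begin{proof}
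Any sequence of such plans is bounded, since $h$ is coercive.
Let $\bar x$ be a limit point as $\eps\to0$, so that $h(\bar x)\le h(x^*)$.
For fixed $s>p$ and small $\eps$, the upper point $(d',p')$ gives
\[
\tfrac\alpha2\,(s-p')\bigl(D(x,s)-d'\bigr)_+^2\le F(x)-h(x)\le C .
\]
Hence $D(\bar x,s)\le d$, and $D(\bar x,p)\le d$ by right-continuity.
Thus $\bar x=x^*$ by (A1).
For $R$-local prescriptions, Lemma~\ref{lem:force}(b) shows that the forces at $x^*$ satisfy $F(x^*)-h(x^*)=\frac1{2\alpha}\sum_j\int\kappa_j^2=O(\eps)$.
\end{proof}

\begin{lemma}\label{lem:apriori}
There is an $\eta>0$, independent of $R$, with the following property.
Let $\eps$ be small, let the prescriptions be $R$-local, and let $x$ be a stationary plan with $\|x-x^*\|\le\eta$.
Put $\mu_j=\int\kappa_j$.
Then $|\kappa_j|\le C/\eps$, the force $\kappa_j$ vanishes for $|s-p_j|>C\eps$, and $\|x-x^*\|+\|\mu-\lambda\|\le C\eps$.
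\end{lemma}

\begin{proof}
In this proof, $C_0$ denotes constants independent of $R$ and $\eta$.
Put $\beta'=(1+b_1)R\eps$ and
\[
t_j=D_j(x,p_j)-d_j,\qquad r_j=\int\kappa_j(s)\bigl[\nabla D_j(x,s)-\nabla D_j(x,p_j)\bigr]ds .
\]
Since $|t_j|\le C_0\eta$, Lemma~\ref{lem:force}(b) places the support of $\kappa_j$ in $I_j$ when $\eta$ and $\eps$ are small.
By Lemma~\ref{lem:force}(d),
\begin{equation}\label{eq:residual}
\Psi(x,\mu;d,p)=\Bigl(-\sum_jr_j,\ (t_j)_j\Bigr).
\end{equation}
If $|t_j|\le\beta'$, then Lemma~\ref{lem:force}(b) gives $\|r_j\|\le C\eps$.
Otherwise it shows that $\kappa_j$ has the sign of $t_j$ and is supported within $2|t_j|/b_0$ of $p_j$, so that $\|r_j\|\le C_0\eta|\mu_j|$.
Subtracting $\nabla\mathcal L(x^*)=0$ from the first component of \eqref{eq:residual} and using the linear independence in (A3), we get
\[
\|\mu-\lambda\|\le C_0\eta(1+\|\mu\|)+C\eps .
\]
We can therefore fix $\eta$ so that, for small $\eps$, the bound \eqref{eq:eb} applies at $(x,\mu)$ and $\lambda_j/2\le\mu_j\le2\lambda_j$.

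Since $\mu_j>0$, we have $t_j>-\beta'$.
If $t_j\ge2\beta'$, then $\kappa_j\ge0$, and at an upper point $\kappa_j(p')\ge\alpha(t_j-\beta')\ge\alpha t_j/2$.
Lemma~\ref{lem:force}(a) then gives $2\lambda_j\ge\mu_j\ge\alpha t_j^2/(8b_1)$.
In all cases $|t_j|\le C\eps$.
Lemma~\ref{lem:force}(b) now gives the bounds on $\kappa_j$, and hence $\|r_j\|\le C\eps$.
The last claim follows from \eqref{eq:eb} and \eqref{eq:residual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The force equals $\alpha(D(x,s)-d')$ on $[p',p'+\delta_p]$ and is zero elsewhere.
By Lemma~\ref{lem:apriori}, this interval is nondegenerate and lies within $O(\eps)$ of $p$, and $\partial_sD(x,s)=-b+O(\eps)$ on it.
Since $D(x,p'+\delta_p)=d'$, on this interval we have
\[
\kappa(s)=\alpha b\,\bigl(1+O(\eps)\bigr)(p'+\delta_p-s).
\]
Integrating gives $\frac12\alpha b\,\delta_p^2\,(1+O(\eps))=\mu=\lambda+O(\eps)$.
Evaluating at $p'$ gives $\delta_d=b\,\delta_p(1+O(\eps))$.
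These are the first two claims.

Put $\hat p=p'+\frac13\delta_p$ and $\hat d=d'+\frac23\delta_d$.
The same formula gives $D(x,\hat p)=\hat d+O(\eps^2)$ and $\int\kappa(s)(s-\hat p)\,ds=O(\eps^2)$.
By Taylor expansion at $\hat p$,
\[
\int\kappa(s)\nabla D(x,s)\,ds=\mu\nabla D(x,\hat p)+O(\eps^2).
\]
Thus $\Psi(x,\mu;\hat d,\hat p)=O(\eps^2)$, and \eqref{eq:eb} gives the third claim.

Finally, the point \eqref{eq:rule} is $R$-local for a suitable $R$.
By the first two claims, the excesses in the two solves agree up to $O(\eps^2)$.
The second solve therefore has $(\hat d,\hat p)=(d,p)+O(\eps^2)$.
\end{proof}

Next we construct prescriptions with given moments.
We use the Poincar\'e--Miranda theorem \cite{kulpa}: a continuous map from a box in $\R^n$ to $\R^n$ has a zero if, for each $i$, its $i$th component is negative on one face perpendicular to the $i$th axis and positive on the opposite face.

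\begin{lemma}\label{lem:design}
Let $E$ be admissible with $E(p)=d$, and let $\lambda/2\le\mu\le2\lambda$.
Let the nodes $s_0=p,s_1,\dots,s_{K-1}\in I$ be at distance at least $\rho$ from one another and from the endpoints of $I$.
Let $\mathcal U$ be a $(K+1)$-dimensional space of $C^2$ functions with a basis dual to the functionals
\[
\phi(s_0),\ \dots,\ \phi(s_{K-1}),\ \rho\,\phi'(p).
\]
Suppose that the basis functions satisfy $|\phi'|\le B/\rho$ and $|\phi''|\le B/\rho^2$ within distance $\rho$ of each node.
If $\theta=\eps/\rho$ is small enough, then some prescription with at most $K$ points satisfies
\[
\int\kappa[E]\,\phi\,ds=\mu\,\phi(p)\qquad\text{for all }\phi\in\mathcal U .
\]
Its $i$th point is within $C\eps$ of $(E(s_i),s_i)$ and produces a tooth of height at most $C/\eps$, supported within $C\eps$ of $s_i$.
The point with $i=0$ is upper, and its tooth has mass within $\theta$ of $\mu$.
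The other teeth have absolute mass at most $\theta$.
The constant $C$ and the threshold for $\theta$ depend only on $K,B,\lambda,b_0,b_1$.
\end{lemma}

\begin{proof}
For a position $t$ near a node and a mass $q$ with $|q|\le3\lambda$, define a tooth $k_{t,q}$ as follows.
If $q>0$, take the upper point $(d',t)$ for which $k_{t,q}=\alpha(E-d')_+\mathbf 1_{s\ge t}$ has integral $q$.
If $q<0$, take the lower point $(d',t)$ for which $k_{t,q}=-\alpha(d'-E)_+\mathbf 1_{s<t}$ has integral $q$.
If $q=0$, take no point and set $k_{t,0}=0$.
The tooth depends continuously on $(t,q)$ in $L^1$.
By the slope bounds, its support is an interval with endpoint $t$ and length at most $W\eps$, where $W=\sqrt{6\lambda/b_0}$.
Moreover, $|d'-E(t)|\le b_1W\eps$.

Consider $k=k_{p+\tau\eps,\,q_0}+\sum_{i\ge1}k_{s_i,q_i}$ on the box
\[
|\tau|\le W+1,\qquad |q_0-\mu|\le\theta,\qquad |q_i|\le\theta\quad(i\ge1).
\]
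For small $\theta$, the teeth have disjoint supports in $I$.
The curve $Y=E-k/\alpha$ replaces $E$ on each support by its value at one endpoint.
Hence $Y$ is nonincreasing and obeys every point of the prescription, so $L\le Y\le U$.
On an upper tooth $Y=U$, on a lower tooth $Y=L$, and elsewhere $Y=E$.
It follows that $\kappa[E]=k$.

Put $M=\rho^{-1}\int k_{p+\tau\eps,\,q_0}(s)(s-p)\,ds$.
For a basis function $\phi$, expand to first order on the main tooth and to zeroth order on the others.
This gives
\[
\int k\phi-\mu\phi(p)=(q_0-\mu)\phi(s_0)+\sum_{i\ge1}q_i\phi(s_i)+M\rho\,\phi'(p)+O(\theta^2).
\]
On the dual basis, the left side therefore takes the values $q_0-\mu,q_1,\dots,q_{K-1},M$, up to $O(\theta^2)$.
The first $K$ of these equal $\pm\theta$ on the corresponding faces of the box.
Also, $M\ge q_0\theta$ when $\tau=W+1$, and $M\le-q_0\theta$ when $\tau=-(W+1)$.
For small $\theta$, the Poincar\'e--Miranda theorem gives a common zero.
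\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
In round $k$, apply Lemma~\ref{lem:design} to the polynomials of degree at most $k$, with nodes $s_i=p+i\rho$ for $0\le i<k$.
The dual basis consists of fixed Hermite interpolation polynomials in $(s-p)/\rho$, so $B$ depends only on $k$.
We may therefore take $\rho=\eps/\theta$ with $\theta$ a small constant.
This produces the required prescription, and it is $R$-local for an $R$ that depends only on $K$ and the problem.
By induction, Lemma~\ref{lem:global} provides a relaxed plan in each round, and Lemma~\ref{lem:apriori} keeps $\mu$ in $[\lambda/2,2\lambda]$.

Now consider any run of the algorithm.
Put $\mu^{(k)}_j=\int\kappa^{(k)}_j$ and $e_k=\|x^{(k)}-x^*\|+\|\mu^{(k)}-\lambda\|$.
Lemma~\ref{lem:apriori} gives $e_k\le C\eps$ for every $k$.
Fix $k\ge1$ and an organ, and write
\[
x=x^{(k)},\qquad \kappa=\kappa^{(k)},\qquad t=D(x,p)-d=O(\eps),\qquad e=e_{k-1}+e_k .
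\]
By Lemma~\ref{lem:force}(b), the forces $\kappa$, $\kappa[E]$, and $\kappa[E+t]$ are $O(1/\eps)$ and vanish outside a window $|s-p|\le C\eps$.
On this window,
\[
D(x,s)-E(s)-t=\int_p^s\bigl[\partial_sD(x,s')-\partial_sD(x^{(k-1)},s')\bigr]ds'=O(\eps e).
\]
Hence $\|\kappa-\kappa[E+t]\|_1\le C\alpha\cdot\eps e\cdot\eps=Ce$.

The difference $\kappa[E+t]-\kappa[E]$ has one sign, even though the forces themselves need not.
Its $L^1$ norm is therefore the absolute value of its integral, so
\[
\|\kappa[E+t]-\kappa[E]\|_1\le|\mu^{(k)}-\mu^{(k-1)}|+Ce\le Ce .
\]
This has two consequences.
First, $\|\kappa-\kappa[E]\|_1\le Ce$.
Second, on the interval of length $c\eps$ that Lemma~\ref{lem:force}(c) provides for $\kappa[E]$, we have
\[
|\kappa[E+t]-\kappa[E]|\ge\min\{\alpha|t|,c/\eps\}\ge c'\alpha|t|,
\]
and so $|t|\le C\eps e$.

Let $g(s)=\nabla D(x,s)-\nabla D(x,p)$, which is $O(\eps)$ on the window.
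The moment conditions and Taylor's theorem give $\int\kappa[E]\,g=O(\eps^{k+1})$.
Thus the residual $r=\int\kappa g$ in \eqref{eq:residual} is $O(\eps^{k+1}+\eps e)$.
These bounds hold for every organ, so \eqref{eq:eb} gives
\[
e_k\le C\eps^{k+1}+C\eps(e_{k-1}+e_k).
\]
For small $\eps$, induction yields $e_k\le C\eps^{k+1}$.
\end{proof}

For exact recovery we need a growth estimate that is uniform in $\alpha$.
We allow a perturbation of size $\omega$ so that the estimate also covers voxel grids.

\begin{lemma}\label{lem:growth}
Consider prescriptions and plans $\bar x$ that depend on $\eps$, with $\bar x\to x^*$ as $\eps\to0$ and $\nabla F(\bar x)=0$.
Suppose that each force $\bar\kappa$ at $\bar x$ vanishes outside $I$, has bounded $L^1$ norm, and satisfies
\[
\int_{|s-p|\le C\eps}\bar\kappa\to\lambda,\qquad \int_{|s-p|>C\eps}|\bar\kappa|\to0 .
\]
Let $\tilde F$ be obtained from $F$ by replacing each $D$ with a function $\tilde D$ such that $|\tilde D(x,s)-D(x,s)|\le\omega\|x\|$, where $0\le\omega\le\eps$.
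Then there is an $\eta_1>0$ such that, for small $\eps$,
\[
\tilde F(x)\ge F(\bar x)+c\|x-\bar x\|^2-C\omega\qquad\text{whenever }\|x-\bar x\|\le\eta_1 .
\]
\end{lemma}

\begin{proof}
Put $g_j=\gamma_j(p_j)$.
By (A3), there is a $\sigma>0$ for which $H+\sigma\sum_jg_jg_j^T$ is positive definite.
Let $z=x-\bar x$ and $\Delta(s)=\tilde D(x,s)-D(\bar x,s)$.
The function $u\mapsto\frac\alpha2\dist(u,[L(s),U(s)])^2$ is convex, and its derivative at $D(\bar x,s)$ is $\bar\kappa(s)$.
Therefore
\[
\tilde F(x)-F(\bar x)=\Bigl[h(x)-h(\bar x)+\sum_j\int\bar\kappa_j\Delta_j\Bigr]+\sum_j\int Q_j ,
\]
where $Q_j(s)\ge0$ is the remainder after the linear term.

The function $h+\sum_j\int\bar\kappa_j(s)D_j(\cdot,s)\,ds$ has zero gradient at $\bar x$.
On the ball of radius $\eta_1$, its Hessian is $H+O(\eta_1)+o(1)$.
The bracket is thus at least
\[
\tfrac12z^THz-\bigl(C\eta_1+o(1)\bigr)\|z\|^2-C\omega .
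\]

Let $G$ be the interval given by Lemma~\ref{lem:force}(c).
On $G$ we have $D(\bar x,s)-U(s)\ge c\eps$, so $Q=\frac\alpha2\Delta^2$ if $|\Delta|\le c\eps$.
Since the remainder is convex in $\Delta$ and $|\Delta|\le C\eta_1$ for $\eps\le\eta_1$, on $G$ we have
\[
Q\ge\tfrac\alpha2|\Delta|\min\{|\Delta|,c\eps\}\ge\frac{c'\Delta^2}{\eps\,\eta_1}.
\]
Because $G$ has length $c\eps$, a small $\eta_1$ makes $\int Q$ at least $\sigma$ times the mean of $\Delta^2$ over $G$.
On $G$ we also have $|\Delta-g^Tz|\le(C\eta_1+o(1))\|z\|+C\omega$, and $\Delta^2\ge\frac12(g^Tz)^2-(\Delta-g^Tz)^2$.
Adding the estimates gives
\[
\tilde F(x)-F(\bar x)\ge\tfrac12z^T\Bigl(H+\sigma\sum_jg_jg_j^T\Bigr)z-\bigl(C\eta_1+o(1)\bigr)\|z\|^2-C\omega .
\]
The claim follows by taking first $\eta_1$ and then $\eps$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For each organ, let $\mathcal U$ be the span of the components of $\gamma$ on $I$.
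If $\gamma(p)$ and $\gamma'(p)$ are dependent, add the function $s-p$ to this span.
Since $\gamma(p)\ne0$, the functionals $\phi(p)$ and $\phi'(p)$ are independent on $\mathcal U$ in either case.
Evaluations at interior points of $I$ span the dual of $\mathcal U$.
We can therefore complete these two functionals to a basis of the dual using evaluations at $s_1,\dots,s_{K-1}$, where $K=\dim\mathcal U-1$.
We have $K\le m$, and $K\le m-1$ if no function was added.

Apply Lemma~\ref{lem:design} with $E=D(x^*,\cdot)$, $\mu=\lambda$, and a fixed $\rho$, so that $\theta=O(\eps)$.
The resulting force at $x^*$ satisfies $\int\kappa\gamma=\lambda\gamma(p)$.
By Lemma~\ref{lem:force}(d), $\nabla F(x^*)=\nabla\mathcal L(x^*)=0$.
The bounds on the teeth give $F(x^*)=h(x^*)+O(\eps)$, so all global minimizers of $F$ tend to $x^*$ by Lemma~\ref{lem:global}.
The same bounds verify the hypotheses of Lemma~\ref{lem:growth} with $\bar x=x^*$ and $\omega=0$.
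For small $\eps$, every global minimizer therefore equals $x^*$.
\end{proof}

Finally, we prove the lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Write $I=[s_-,s_+]$, $e=\|x-x^*\|$, and $\phi_z(s)=z^T\nabla D(x,s)$.
Since $\eps\le1$, we may assume that $e$ is below a small fixed constant.
Stationarity and Lemma~\ref{lem:force}(d) give $\int\kappa\phi_z=-z^T\nabla h(x)$.
As $\nabla\mathcal L(x)=O(e)$, it follows that
\begin{equation}\label{eq:test}
\Bigl|\int\kappa\phi_z-\lambda\phi_z(p)\Bigr|\le Ce\|z\| .
\end{equation}

\textbf{Step 1.} We bound a weighted integral of $|\kappa|$ by the error.
For nodes $t_1,\dots,t_{K+2}\in I$, possibly repeated, consider the map that sends $z\in Z$ to the divided differences
\begin{equation}\label{eq:dd}
\bigl(\phi_z[t_1],\ \phi_z[t_1,t_2],\ \dots,\ \phi_z[t_1,\dots,t_{K+2}]\bigr).
\end{equation}
Condition $(T_K)$ says exactly that this map is invertible at $x=x^*$ for all nodes.
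By continuity and compactness, its inverse is bounded uniformly over the nodes and over $x$ near $x^*$.

Take $t_1=t_2=p$.
Let $t_3,\dots,t_{K+1}$ be points at which $\kappa$ changes sign, padded with copies of $s_-$ if necessary.
With $\pi(s)=\prod_{i=1}^{K+1}(s-t_i)$, the product $\kappa\pi$ has one sign.
Choose a unit vector $z\in Z$ for which the first $K+1$ entries of \eqref{eq:dd} vanish.
Newton's interpolation formula gives
\[
\phi_z(s)=\phi_z[t_1,\dots,t_{K+1},s]\,\pi(s).
\]
The first factor is continuous in $s$ and has absolute value at least $c$, so it has one sign.
Since $\phi_z(p)=0$, \eqref{eq:test} yields
\begin{equation}\label{eq:weighted}
\int|\kappa|\,|\pi|\le Ce .
\end{equation}

\textbf{Step 2.} We show that the force cannot concentrate on a set much shorter than $\eps$.
Precisely, we claim that
\begin{equation}\label{eq:spread}
\int\min\{|\kappa|,1/\eps\}\ge c_*
\end{equation}
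for a constant $c_*>0$.
Since $K+2\ge3$, there is a fixed $z_0\in Z$ for which $z_0^T\gamma$ takes the values $1,1,-1$ at $s_-,p,s_+$.
For a fixed $\ell>0$ and small $e$, the function $\phi_{z_0}$ is positive on $[s_-,s_-+\ell]$ and negative on $[s_+-\ell,s_+]$.
By \eqref{eq:test}, we also have $\int\kappa\phi_{z_0}\ge\lambda/2$.
Hence $\int_G|\kappa|\ge c$, where $G=\{s\in I:\kappa(s)\phi_{z_0}(s)>0\}$.

If $|\kappa|\le1/\eps$ on $G$, this proves \eqref{eq:spread}.
If $\kappa(s)>1/\eps$ for some $s\in G$, then $s<s_+-\ell$.
By Lemma~\ref{lem:force}(a), $\kappa\ge1/(2\eps)$ on an interval of length $\eps\min\{\ell,1/(2b_1)\}$ to the right of $s$, and \eqref{eq:spread} follows.
If $\kappa(s)<-1/\eps$ for some $s\in G$, then $s>s_-+\ell$, and the same argument applies to the left of $s$.

\textbf{Step 3.} Put $\zeta=c_*/(4K+4)$.
The points within $\zeta\eps$ of one of $t_1,\dots,t_{K+1}$ contribute at most $2(K+1)\zeta=c_*/2$ to \eqref{eq:spread}.
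At all other points, $|\pi|\ge(\zeta\eps)^{K+1}$.
By \eqref{eq:weighted}, $Ce\ge\frac12c_*(\zeta\eps)^{K+1}$, which is the stated bound.

It remains to check the sufficient conditions.
The set where a nonincreasing curve violates a given prescription point is an interval, and the force has one sign there.
Thus $K$ points cause at most $K-1$ sign changes, and upper points alone cause none.

If $\gamma(p),\dots,\gamma^{(K+1)}(p)$ are independent, let $Z$ be their span.
At $x=x^*$, the map \eqref{eq:dd} is invertible when all nodes equal $p$, and hence when all nodes are near $p$.
This gives $(T_K)$ on a smaller interval.
If the prescription points are close enough to $(d,p)$ and $e$ is small, Lemma~\ref{lem:force}(b) shows that the force vanishes outside that interval.
\end{proof}

\section{Proofs for Section~\ref{sec:results}}
\label{app:results}

\begin{proof}[Proof of Theorem~\ref{thm:voxels}]
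We have $|\tilde D(x,s)-D(x,s)|\le\omega\|x\|$.
Let $\tilde F$ be the voxel objective, and let $\bar x=x^{(K)}$.
By Lemma~\ref{lem:force}(b), the forces on the curves $D(\bar x,\cdot)\pm C\omega$ are $O(1/\eps)$ and vanish outside a window of length $O(\eps)$.
By monotonicity, the same holds for every curve between them.
Hence
\[
\tilde F(\tilde x)\le\tilde F(\bar x)\le F(\bar x)+C\omega\le h(x^*)+C\eps .
\]
The proof of Lemma~\ref{lem:global} applies to $\tilde F$, since $\tilde D-D\to0$ uniformly on bounded sets of plans.
Thus $\tilde x\to x^*$.
Lemma~\ref{lem:apriori} verifies the hypotheses of Lemma~\ref{lem:growth} at $\bar x$, so $\|\tilde x-\bar x\|^2\le C\omega$.
By Theorem~\ref{thm:many}, $\|\tilde x-x^*\|^2\le C(\eps^{2K+2}+\omega)$.

The plan $x^\circ=\tilde x\,d/\tilde D(\tilde x,p)$ is feasible for the voxel problem.
It obeys the same error bound, because the scaling factor is $1+O(\|\tilde x-x^*\|+\omega)$.
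Since $D(x^\circ,p)=d+O(\omega)$,
\[
h(x^\circ)-h(x^*)=\mathcal L(x^\circ)-\mathcal L(x^*)+O(\omega)\le C(\eps^{2K+2}+\omega).
\]
Finally, a global minimizer of the constrained voxel problem satisfies $h\le h(0)$, so its norm is bounded independently of the grid.
Multiplying it by $d/(d+C\omega)$ gives a plan that is feasible for $(\mathcal P_1)$.
The voxel minimum is therefore at least $h(x^*)-C\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reweight}]
Let $(d',p')$ be the upper point.
We may assume that $\|x-x^*\|\le\eps$.
By homogeneity, $F$ is differentiable along the ray through $x$, and stationarity gives
\[
\int\kappa(s)D(x,s)\,ds=-x^T\nabla h(x)=O(1).
\]
Since $\kappa\ge0$, $D\ge0$, and $D\ge d/2$ near $p$, the integral of $\kappa$ over a fixed interval around $p$ is $O(1)$.
For $s\ge p'$ we have $\kappa(s)\ge\alpha\,[D(x^*,s)-d'-C\eps]$.
Integrating to the right of $p$ and using the upper slope bound gives $d-d'=O(\eps)$.
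Integrating to the left of $p$ and using the lower slope bound gives $p-p'=O(\eps)$.

Theorem~\ref{thm:one} now gives $x=X(\hat d,\hat p)+O(\eps^2)$, where $(\hat d,\hat p)=(d,p)+O(\eps)$ and
\[
u_2(\hat d-d)-u_1(\hat p-p)=\tfrac23u_2\delta_d-\tfrac13u_1\delta_p=\tfrac13(2bu_2-u_1)\,\eps\sqrt{2\lambda/b}+O(\eps^2).
\]
Hence $(\hat d,\hat p)$ is at distance at least $c\eps$ from $(d,p)$.
It suffices to show that the derivative of $X$ at $(d,p)$ is injective.
Differentiating $\Psi=0$ in a direction $(\dot d,\dot p)$ gives
\[
H\dot X+\dot\Lambda\,\gamma(p)+\lambda\dot p\,\gamma'(p)=0,\qquad \gamma(p)^T\dot X=b\dot p+\dot d .
\]
If $\dot X=0$, the first equation forces $\dot p=0$, and the second then forces $\dot d=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polish}]
The polishing problem does not change when $x$ is scaled, so assume that $D(x,p)=d$.
Let $\pi_x$ be the probability measure on the surface $\{a^Tx=d\}$ whose density with respect to area is proportional to $1/\|\nabla_v(a^Tx)\|$.
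Differentiating $V(x,D(x,p))=p$ with the coarea formula gives $\nabla D(x,p)=\int a\,d\pi_x$.

The matrix $G_x=\int aa^T\,d\pi_x$ is continuous in $x$ and positive definite at $x^*$.
Put $y=-G_x^{-1}\nabla\mathcal L(x)$, which tends to zero as $x\to x^*$.
Then
\[
-\nabla h(x)=\int a\,(\lambda+a^Ty)\,d\pi_x ,
\]
and $\lambda+a^Ty>0$ for $x$ near $x^*$.
The plan $x$ is feasible for the polishing problem, and every feasible $z$ satisfies
\[
\nabla h(x)^T(z-x)=\int(d-a^Tz)(\lambda+a^Ty)\,d\pi_x\ge0 .
\]
Since $h$ is strongly convex, $x$ is the unique solution.
\end{proof}

\end{document}
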